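\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs,amssymb,amsmath,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Equilibrium Indeterminacy and Robust Exact Controllability for Mean-Field Type Linear Game-Based Control Systems}
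\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The criteria of Chen and Yu for a mean-field type game-based control system decide whether \emph{some} Nash equilibrium of the agents reaches the regulator's target. We ask when \emph{every} equilibrium does, for time-invariant coefficients, positive definite weights and a scalar Brownian motion. First, uniqueness of the equilibrium is not even generic. There is a non-empty open set of two-agent games with a two-dimensional state in which, whenever an equilibrium exists, every behavior of the agents before a short final period is part of one. Second, we let the regulator commit to a linear feedback rule. Four algebraic conditions are together necessary and sufficient for a rule under which every target can be reached by all equilibria, and within $O(\sqrt\varepsilon)$ by all $\varepsilon$-equilibria. They involve neither the horizon nor the running state weights. The rule can be chosen to read the state at finitely many dates and to make the equilibrium unique.
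\end{abstract}

\noindent{\bf Key words:} game-based control system, exact controllability, Nash equilibrium, forward-backward stochastic differential equation, Riccati equation.

\section{Introduction}

In a game-based control system (GBCS, for short), introduced by Zhang and Guo \cite{ZG1,ZG2}, a \emph{regulator} announces a control and several \emph{agents} respond with a Nash equilibrium. The basic question is whether the regulator can steer the state despite the agents' own objectives. Liu and Yu \cite{LY} studied this question for random coefficients. Chen and Yu \cite{CY} obtained Gram-type and Kalman-type criteria for linear mean-field type systems (MF-GBCSs, for short). These works build on the backward method of Peng \cite{P} and its mean-field version \cite{Yu}. For recent results with a single controller, see \cite{LW,SYZ}.

The criteria of \cite{CY} produce a control for which one equilibrium hits the target. To conclude that the target is reached, \cite{CY} assumes that the agents' forward-backward stochastic differential equation (FBSDE, for short) has at most one solution. This is Assumption (H3) there, and its removal for two or more agents is left open in \cite[Remark 2.6]{CY}.

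One might expect the assumption to fail only in exceptional cases. Deterministic linear-quadratic (LQ, for short) games on a finite horizon can have several open-loop equilibria \cite{Ei}, but only on the zero set of a determinant that is analytic in the data. The mean-field counterexample in \cite{CD} uses a special horizon. For a non-LQ stochastic game with controlled drift, Wang \cite{W} recently showed that uniqueness can fail but is generic in the terminal payoff. For stochastic LQ games, equilibria are characterized by an FBSDE \cite{SY}. We know of no earlier finite-horizon example in which non-uniqueness survives all small perturbations of the coefficients.

Our contributions are the following. All of them concern time-invariant coefficients, positive definite weights and a scalar Brownian motion.
\begin{enumerate}[(i).]
\item We show that Assumption (H3) of \cite{CY} fails on an open set of games (Theorem \ref{T:folk}). Given $T_0>0$, there is a non-empty open set of games with two agents, scalar controls and a two-dimensional state with the following property. For every $T>T_0$ and every announced control that admits an equilibrium, \emph{every} behavior of the agents on $[0,T-T_0]$ extends to an equilibrium. No announcement determines the terminal state, even if the regulator fully actuates the drift and the diffusion.

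\item We then allow the regulator to commit to a linear feedback rule. For any dimension and any number of agents, we characterize the systems in which all exact and approximate equilibria can be steered to any target (Theorem \ref{T:main}). No uniqueness, monotonicity or smallness is assumed. The rank condition on the regulator's diffusion coefficients, which is a hypothesis in \cite{CY}, is proved to be necessary for this property.

\item Apart from three non-degeneracy conditions, the criterion is the controllability of the \emph{cooperative} system, in which one controller operates all inputs. Hence a rule can use the agents as actuators, and it can steer systems that fail the criteria of \cite{CY} (Example \ref{Ex:2}).
\end{enumerate}

Several ideas come from earlier work. The singularity behind (i) is analogous to the folded nodes of canard theory \cite{SW}. Influencing followers through a leader's feedback is the subject of incentive Stackelberg theory \cite{BS,HLO}; see \cite{HHHP,XS} for recent stochastic versions and \cite{ZG3} for the stabilization of GBCSs. Policy rules that eliminate unwanted equilibria are familiar in macroeconomics \cite{ACK}. We also use Rosen's weighted monotonicity \cite{Ro} and the backward reformulation of \cite{P,Yu,CY}.

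Section \ref{S:form} formulates the problem, and Section \ref{S:folk} proves (i). Section \ref{S:crit} states the criterion and proves its necessity. Section \ref{S:rule} constructs the rule. Section \ref{S:sol} summarizes the solution and gives two examples.

\section{Problem formulation}\label{S:form}

Let $W(\cdot)$ be a one-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. We use the usual spaces of square integrable adapted processes
\[
\cU_0=L^2_{\mathbb F}(0,T;\R^{m_0}),\qquad \cU=L^2_{\mathbb F}(0,T;\R^{m_1+\dots+m_N}),\qquad \mathcal X=L^2_{\mathbb F}(\Omega;C(0,T;\R^n)).
\]
The $L^2$ norm of a process or a random variable is $\|\cdot\|$, and $\|\cdot\|_{(t,t')}$ is the norm on $(t,t')\times\Omega$. Both Euclidean and $L^2$ inner products are written $\langle\cdot,\cdot\rangle$. The constant $c$ may change from line to line.

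For a pair of matrices $L,\bar L$ of the same size, put $\wh L=L+\bar L$ and
\[
\mathbf L\xi=L\xi+\bar L\,\E[\xi]=L(\xi-\E[\xi])+\wh L\,\E[\xi].
\]
Products, adjoints and inverses of these operators are computed separately for $L$ and $\wh L$. A \emph{coin} is a random variable $\sigma$ with values $\pm1$ and mean zero. For a coin, a deterministic $h$ and any $\xi$,
\begin{equation}\label{coin}
\mathbf L(\sigma h)=\sigma Lh,\qquad \E[\sigma\mathbf L\xi]=L\,\E[\sigma\xi].
\end{equation}
For $\sigma=1$, the same identities hold with $\wh L$ in place of $L$.

The regulator uses $u_0\in\cU_0$ and the agents use $u=(u_1,\dots,u_N)\in\cU$. The state solves
\begin{equation}\label{state}
\dd x=\{\mathbf Ax+\mathbf Bu+\mathbf B_0u_0\}\,\dd s+\{\mathbf Cx+\mathbf Du+\mathbf D_0u_0\}\,\dd W,\qquad x(0)=x_0\in\R^n,
\end{equation}
where $\mathbf Bu=\sum_{i=1}^N\mathbf B_iu_i$ and $\mathbf Du=\sum_{i=1}^N\mathbf D_iu_i$. Agent $i$ minimizes
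\[
J_i=a_i(x,x)+\langle\mathbf R_iu_i,u_i\rangle,\qquad
a_i(x,x'):=\E\Big[\langle\mathbf H_ix(T),x'(T)\rangle+\int_0^T\langle\mathbf Q_ix,x'\rangle\,\dd s\Big].
\]
This is the model of \cite{CY}. The following assumption is in force throughout.

\medskip
\noindent{\bf Assumption (A).} All coefficients are time-invariant, and $H_i,\wh H_i,Q_i,\wh Q_i,R_i,\wh R_i$ are symmetric and positive definite for $i=1,\dots,N$.
\medskip

We use the standard well-posedness and $L^2$ estimates for linear mean-field SDEs and backward SDEs \cite{BLP,Yo}. The bound $\|x\|_{\mathcal X}\le c(|x_0|+\|u\|+\|u_0\|)$ gives, for $0<\delta<T$,
\begin{equation}\label{end}
\|x\|_{(T-\delta,T)}+\Big\|x(T)-x(T-\delta)-\int_{T-\delta}^T(\mathbf Du+\mathbf D_0u_0)\,\dd W\Big\|\le c\sqrt\delta\,\big(|x_0|+\|u\|+\|u_0\|\big).
\end{equation}
If $\dd x=\{\mathbf L_1x+\mathbf L_2q+f\}\,\dd s+q\,\dd W$ and $x(T)=0$, then
\begin{equation}\label{bsde}
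\E|x(t)|^2\le c\|f\|^2_{(t,T)}.
\end{equation}

\subsection{LQ Nash game at the lower layer}

\begin{definition}
A {\rm rule} is a linear map $\cK:\mathcal X\to\cU_0$ such that, for some $c$ and all $x$,
\begin{equation}\label{rule}
\E|(\cK x)(s)|^2\le c\sup_{t\le s}\E|x(t)|^2\quad\text{for almost all }s.
\end{equation}
It is {\rm sampled} if $(\cK x)(s)=\sum_{j=1}^kK_j(s)x(t_j)$, where the dates $t_j<T$ are deterministic and each gain $K_j(\cdot)$ is bounded, progressively measurable and zero before $t_j$.
\end{definition}

Linear state feedback and delayed feedback with bounded gains are rules. The regulator announces $\cK$ and $v\in\cU_0$ and applies
\[
u_0=v+\cK x.
\]
By Picard iteration, \eqref{state} is then uniquely solvable for each $u\in\cU$. The setting of \cite{CY} is $\cK=0$. We call $u\in\cU$ an \emph{$\varepsilon$-equilibrium} at $(x_0,v)$ if no Agent $i$ can lower $J_i$ by more than $\varepsilon$ by changing the process $u_i$ alone. An \emph{equilibrium} is a $0$-equilibrium.

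For $w\in\cU$, let $X^\cK w$ be the state when $x_0=0$, $v=0$ and $u=w$, and write $X=X^0$. Let $w^i=(0,\dots,w_i,\dots,0)$. Define $\cA^\cK:\mathcal X\to\cU$ and $\cN^\cK:\cU\to\cU$ by
\[
\langle\cA^\cK x,w\rangle=\sum_{i=1}^Na_i(x,X^\cK w^i),\qquad \cN^\cK=\mathbf R+\cA^\cK X^\cK,\qquad \mathbf R=\diag\{\mathbf R_1,\dots,\mathbf R_N\}.
\]
If $w$ vanishes before $t$, so does $X^\cK w^i$. Therefore
\begin{equation}\label{anti}
\|\cA^\cK x\|_{(t,T)}\le c\|x\|_{(t,T)}\quad\text{whenever }x(T)=0.
\end{equation}

\begin{lemma}\label{L:eq}
A profile $u$ with state $x$ is an equilibrium if and only if
\begin{equation}\label{foc}
\mathbf Ru+\cA^\cK x=0.
\end{equation}
In this case, for any $u'\in\cU$, the least $\varepsilon$ for which $u+u'$ is an $\varepsilon$-equilibrium lies between $c^{-1}\|\cN^\cK u'\|^2$ and $c\|\cN^\cK u'\|^2$, with $c$ independent of $(x_0,v,u,u')$.
\end{lemma}

\begin{proof}
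At any profile $u$, put $g=\mathbf Ru+\cA^\cK x$. The deviation $w^i$ changes $J_i$ by $2\langle g,w^i\rangle+\langle\cN^\cK w^i,w^i\rangle$. By (A), the last term is comparable to $\|w_i\|^2$. So the largest gain of Agent $i$ is comparable to $\|g_i\|^2$. Finally, adding $u'$ to $u$ adds $\cN^\cK u'$ to $g$.
\end{proof}

For $\cK=0$, It\^o's formula turns \eqref{foc} into the Hamiltonian system of \cite[Theorem 2.2]{CY}. It consists of \eqref{state} and, for $i=1,\dots,N$,
\begin{equation}\label{ham}
\left\{\begin{aligned}
&\dd y_i=-\{\mathbf A^*y_i+\mathbf C^*z_i+\mathbf Q_ix\}\,\dd s+z_i\,\dd W,\qquad y_i(T)=\mathbf H_ix(T),\\
&\mathbf R_iu_i+\mathbf B_i^*y_i+\mathbf D_i^*z_i=0.
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{L:back}
Suppose that \eqref{foc} holds, that $x(T)=0$, and that $\dd x=\{\mathbf L_1x+\mathbf L_2q+\mathbf L_3u\}\,\dd s+q\,\dd W$. Then $x=0$ and $u=0$.
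\end{lemma}

\begin{proof}
By \eqref{bsde} and \eqref{anti}, $\E|x(t)|^2\le c\|u\|_{(t,T)}^2\le c\|x\|^2_{(t,T)}$. Apply Gronwall's inequality.
\end{proof}

\subsection{Robust exact controllability at the upper layer}

In \cite{CY}, the MF-GBCS is called \emph{exactly controllable} if, with $\cK=0$, for each $(x_0,x_T)\in\R^n\times L^2_{\mathcal F_T}(\Omega;\R^n)$ some $v$ admits some equilibrium with $x(T)=x_T$. The next notion does not depend on which equilibrium the agents select.

\begin{definition}\label{D:rob}
The MF-GBCS is {\rm robustly exactly controllable} on $[0,T]$ if there are a rule $\cK$ and a constant $c$ with the following property. For each $(x_0,x_T)\in\R^n\times L^2_{\mathcal F_T}(\Omega;\R^n)$ there is $v\in\cU_0$ such that an equilibrium at $(x_0,v)$ exists and, for all $\varepsilon\ge0$, every $\varepsilon$-equilibrium at $(x_0,v)$ satisfies $\E|x(T)-x_T|^2\le c\varepsilon$.
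\end{definition}

\section{Indeterminacy of agents' equilibria}\label{S:folk}

In this section $\cK=0$, $n=N=2$ and $m_1=m_2=1$. By \emph{game data} we mean all coefficients and weights other than $B_0,\bar B_0,D_0,\bar D_0$.

\begin{theorem}\label{T:folk}
For each $T_0>0$ there is a non-empty open set $\mathscr O$ of game data satisfying (A) with the following property. Take any data in $\mathscr O$, any $T>T_0$, any coefficients of the regulator and any $(x_0,u_0)$. Suppose that an equilibrium at $(x_0,u_0)$ exists; this is always so if $u_0=0$ on $[T-T_0,T]$. Then for every $w\in L^2_{\mathbb F}(0,T-T_0;\R^2)$ there is an equilibrium $u$ at $(x_0,u_0)$ with
\[
u=w\quad\text{on }[0,T-T_0].
\]
Moreover, the terminal states of the equilibria form an infinite-dimensional affine space.
\end{theorem}

We shall show that the Riccati equation of the game branches, and that two branches suffice to continue every initial value of $(x,y_1,y_2)$ up to time $T$.

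\subsection{Continuable initial values}

We first omit the mean-field terms and the regulator. Stack $y_1,y_2$ into $y\in\R^4$, and likewise $z_1,z_2$. Stack the $Q_i$ and the $H_i$ into $(4\times2)$ matrices $Q$ and $H$. Put
\[
\wt A=\diag\{A,A\},\quad \wt C=\diag\{C,C\},\quad \wt B=\diag\{B_1,B_2\},\quad \wt D=\diag\{D_1,D_2\}.
\]
The Hamiltonian system becomes
\begin{equation}\label{ham0}
\left\{\begin{aligned}
&\dd x=\{Ax+Bu\}\,\dd s+\{Cx+Du\}\,\dd W,\\
&\dd y=-\{\wt A^\top y+\wt C^\top z+Qx\}\,\dd s+z\,\dd W,\\
&Ru+\wt B^\top y+\wt D^\top z=0,\qquad y(T)=Hx(T).
\end{aligned}\right.
\end{equation}
Let $\mathscr S(r)\subset\R^2\times\R^4$ be the subspace of initial values $(x,y)(T-r)$ of those square integrable solutions on $[T-r,T]$ that are adapted to the increments of $W$ after $T-r$. It does not depend on $T$.

We shall use the following \emph{superposition principle}. Any square integrable, $\mathcal F_{T-r}$-measurable random vector with values in $\mathscr S(r)$ can be continued to a solution on $[T-r,T]$. Indeed, expand it in a basis of $\mathscr S(r)$ and combine the corresponding solutions with these random coefficients. The coefficients are independent of the solutions, so the result is square integrable. If the vector has mean zero, so do all the resulting processes.

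In the variable $r=T-s$, the Riccati equation for the $(4\times2)$ matrix $P$ and the $(2\times2)$ matrix $K$ is
\begin{equation}\label{ric}
\left\{\begin{aligned}
&P'=F(P,K):=P(A+BK)+\wt A^\top P+\wt C^\top P(C+DK)+Q,\\
&0=E(P,K):=RK+\wt B^\top P+\wt D^\top P(C+DK).
\end{aligned}\right.
\end{equation}
A solution means a Lipschitz $P$ and a bounded measurable $K$ satisfying \eqref{ric} almost everywhere. The coefficient $M(P)=R+\wt D^\top PD$ of $K$ is allowed to be singular. If $P(0)=H$, then $u=Kx$, $y=Px$, $z=P(C+DK)x$ solves \eqref{ham0}. Hence
\begin{equation}\label{graph}
(\xi,P(r)\xi)\in\mathscr S(r)\quad\text{for all }\xi\in\R^2.
\end{equation}

\begin{lemma}\label{L:prop}
Let $(P,K)$ solve \eqref{ric} on $[0,r_2]$ with $P(0)=H$, and let $M=M(P)$ be invertible on $[r_1,r_2]$. Let $\lambda(\cdot)$ be scalar and piecewise constant, and let
\begin{equation}\label{bil}
\varphi'=(\wt A+\lambda\wt C)^\top\varphi-(PB+\wt C^\top PD)M^{-1}(\wt B+\lambda\wt D)^\top\varphi\quad\text{on }[r_1,r_2].
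\end{equation}
If $(0,\varphi(r_1))\in\mathscr S(r_1)$, then $(0,\varphi(r_2))\in\mathscr S(r_2)$.
\end{lemma}

\begin{proof}
On $[T-r_2,T-r_1]$, evaluate all deterministic functions at $T-s$. Let $\dd\mathcal E=\lambda\mathcal E\,\dd W$ with $\mathcal E(T-r_2)=1$. Start $x$ from zero and set
\[
u=Kx-\mathcal EM^{-1}(\wt B+\lambda\wt D)^\top\varphi,\qquad y=Px+\mathcal E\varphi,\qquad z=P(Cx+Du)+\lambda\mathcal E\varphi.
\]
Substitution gives the algebraic equation in \eqref{ham0}, and It\^o's formula gives the equation for $y$. By \eqref{graph}, $(x,y)(T-r_1)\in\mathscr S(r_1)$. Continue by superposition.
\end{proof}

\subsection{A reference game}

The \emph{reference data} are $A=C=0$, $D=R=I_2$ and
\[
B=\mat{6&-2\\-2&6},\qquad Q_1=\mat{10&18\\18&44},\qquad Q_2=\mat{47&20\\20&10}.
\]
The terminal weights will be chosen near
\[
P_1^*=\mat{1&2\\2&5},\qquad P_2^*=\mat{5&2\\2&1},\qquad P^*=\mat{P_1^*\\P_2^*}.
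\]
The matrices $Q_i$ and $P_i^*$ are positive definite. Put $e_\pm=(\pm1,1)^\top$. We have $Be_-=8e_-$, $Be_+=4e_+$ and
\begin{equation}\label{numbers}
\begin{gathered}
\wt D^\top P^*=\mat{1&2\\2&1},\qquad M(P^*)=\wt B^\top P^*=\mat{2&2\\2&2},\\
\Theta:=\wt D^\top Q=\mat{10&18\\20&10},\qquad \wt B^\top Q=\mat{24&20\\26&20}.
\end{gathered}
\end{equation}
Thus $E(P^*,-I)=0$, and $e_-$ is a left and right null vector of $M(P^*)$. The $(4\times4)$ matrix $(\wt B,\wt D)$ is invertible. So is $(P^*,Q)$, because
\[
(P_1^*)^{-1}Q_1-(P_2^*)^{-1}Q_2=\mat{7&2\\-8&-2}
\]
has determinant $2$.

\begin{lemma}\label{L:rank}
For the reference data, there is a neighborhood $\mathscr W$ of $(P^*,-I)$ with the following property. Let $(P,K)$ solve \eqref{ric} on $[r_1,r_2]$, $r_1<r_2$, with values in $\mathscr W$ and with $M(P)$ invertible. Fix $\varphi(r_1)\ne0$ in \eqref{bil}. Then the values $\varphi(r_2)$ obtained from all piecewise constant $\lambda(\cdot)$ span $\R^4$.
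\end{lemma}

\begin{proof}
{\bf Step 1.} We choose $\mathscr W$. Write $\Pi=\wt D^\top P$ and $M=I+\Pi$. Define two quadratic forms in $\xi\in\R^2$:
\[
\begin{aligned}
\chi_0(\xi)&=\det\big(\Pi\xi,\ MB^{-1}\xi\big),\\
\chi_1(\xi)&=\det\big(\Pi BK\xi,\ MB^{-1}\xi\big)+\det\big(\Pi\xi,\ (\Pi BK+\Theta)B^{-1}\xi-MB^{-1}\Pi^{-1}\Theta\xi\big).
\end{aligned}
\]
At $(P^*,-I)$, the values in \eqref{numbers} give
\[
\chi_0(\alpha e_-+\beta e_+)=2\alpha\beta,\qquad \chi_1(e_-)=\tfrac5{12},\qquad \chi_1(e_+)=\tfrac32.
\]
So the two forms have no common zero on the unit circle. Choose $\mathscr W$ so that this remains true on $\mathscr W$, and so that $\Pi$ and $(P,Q)$ remain invertible.

{\bf Step 2.} For the reference data,
\[
P'=PBK+Q,\qquad \wt B^\top P=-MK,\qquad \varphi'=-PBM^{-1}(\wt B+\lambda\wt D)^\top\varphi.
\]
In particular $P$ is smooth, and we take the smooth version of $K$. Let $\mathscr Y(r)$ be the span of all values $\varphi(r)$, and let $\Phi$ be the fundamental matrix for $\lambda=0$. Any $\lambda$ can be continued by zero, so $\Phi(r)^{-1}\mathscr Y(r)$ increases with $r$. It is therefore constant on some open interval $J$, and it suffices to prove that $\mathscr Y=\R^4$ on $J$.

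On $J$, the operator $\nabla\psi=\psi'+PBM^{-1}\wt B^\top\psi=\Phi(\Phi^{-1}\psi)'$ maps smooth sections of $\mathscr Y$ to sections of $\mathscr Y$. The solution with $\lambda=1$ starting from any vector of $\mathscr Y(r)$ stays in $\mathscr Y$. Applying $\nabla$ to it yields
\begin{equation}\label{inv}
PBM^{-1}\wt D^\top\mathscr Y\subset\mathscr Y\quad\text{on }J.
\end{equation}
Also, for any smooth $\xi(\cdot)$,
\begin{equation}\label{nabla}
\nabla(P\xi)=Q\xi+P\xi'.
\end{equation}

{\bf Step 3.} Take a non-zero section $\psi$ of $\mathscr Y$ with $\nabla\psi=0$. If $\wt D^\top\psi$ vanished on $J$, differentiation would give $\Pi BM^{-1}\wt B^\top\psi=0$. Then $\wt B^\top\psi=0$ as well, so $\psi=0$, which is false. Hence, after shrinking $J$, the vector $\xi=BM^{-1}\wt D^\top\psi$ never vanishes. By \eqref{inv}, $P\xi\in\mathscr Y$.

Suppose that $\mathscr Y\ne\R^4$. The inclusion $\Span P\subset\mathscr Y$ cannot hold throughout $J$, since \eqref{nabla} would give $\Span(P,Q)\subset\mathscr Y$. It is a closed condition, so after shrinking $J$ again it holds nowhere. Then $P\zeta\in\mathscr Y$ only for $\zeta\in\R\xi$, and \eqref{inv} gives $\wt D^\top\mathscr Y\subset\R MB^{-1}\xi$.

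Apply this to $P\xi$ and $\nabla(P\xi)$. Both $\Pi\xi\neq0$ and $\Theta\xi+\Pi\xi'$ are multiples of $MB^{-1}\xi$. Therefore
\[
\chi_0(\xi)=0,\qquad \xi'+\Pi^{-1}\Theta\xi\in\R\xi.
\]
Differentiate the first relation, using the second and $\Pi'=M'=\Pi BK+\Theta$. The result is $\chi_1(\xi)=0$, which contradicts Step 1.
\end{proof}

\subsection{Branching of the Riccati equation}

\begin{proposition}\label{P:full}
For each $T_0>0$ there are $r_2\in(0,T_0)$ and positive definite $H_1^\circ,H_2^\circ$ such that $\mathscr S(r_2)=\R^6$ whenever $(A,B,C,D,Q,R)$ is close to the reference data and $H$ is close to $H^\circ$. For these data, $\det M(H)>0$.
\end{proposition}

\begin{proof}
{\bf Step 1. Coordinates near the singular point.} Let the data be near the reference data, let $P$ be near $P^*$, and let $\kappa\in\R^{1\times2}$. Since $M_{11}(P)\ne0$, there is a unique matrix $K(P,\kappa)$ with second row $(0,-1)+\kappa$ for which the first row of $E(P,K(P,\kappa))$ vanishes. The second row then has the form $\mu(P)\kappa+\ell(P)$, where $\mu=\det M/M_{11}$. Put
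\[
f(P,\kappa)=F(P,K(P,\kappa)),\qquad \alpha(P,\kappa)=\partial\mu(P)[f],\qquad g(P,\kappa)=-\alpha\kappa-\partial\ell(P)[f].
\]
These functions are smooth in $(P,\kappa)$ and in the data. Along solutions of
\begin{equation}\label{blow}
P'=f(P,\kappa),\qquad \mu(P)\kappa'=g(P,\kappa),
\end{equation}
we have $\mu(P)'=\alpha$, and $\mu\kappa+\ell$ is constant. If this constant is zero, then $(P,K(P,\kappa))$ solves \eqref{ric}.

Consider the reference data and $P=P^*$. Then $K=-I+e_-\kappa$. Since $\mu\kappa+\ell=e_-^\top E$ and $e_-^\top M(P^*)=0$,
\[
\alpha=e_-^\top\wt D^\top fe_-,\qquad g=-e_-^\top\big(\wt D^\top fK+\wt B^\top f\big).
\]
From \eqref{numbers},
\[
\wt D^\top f=\mat{8&8\\10&8}-8e_-\kappa,\qquad e_-^\top\wt B^\top f=(2,0).
\]
Consequently,
\[
\alpha(P^*,\kappa)=-2-16\kappa e_-,\qquad g(P^*,\kappa)=-(14-16\kappa e_-)\kappa.
\]
We may therefore fix a small $\rho>0$, then a small $\eta>0$ and a constant $c_0$, with the following property. For all data near the reference data, $|P-P^*|\le\eta$ and $|\kappa|\le\rho$,
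\begin{equation}\label{trap}
|f|\le c_0,\qquad \alpha\le-\tfrac12,\qquad g\kappa^\top<0\ \text{ if }|\kappa|=\rho.
\end{equation}
We also arrange that $(P,K(P,\kappa))\in\mathscr W$ on this set for the reference data. Fix $0<r_2<\min\{T_0,\eta/(2c_0)\}$ and $r_1=r_2/2$.

{\bf Step 2. Reaching the singularity.} Let
\[
H_1^\circ=P_1^*-\epsilon\mat{4&10\\10&25},\qquad H_2^\circ=P_2^*.
\]
For the reference data, $E(H^\circ,-I)=0$ and $\det M(H^\circ)=12\epsilon$. Thus $\ell(H^\circ)=0$. Fix $\epsilon>0$ so small that $H=H^\circ$ satisfies
\[
H_1>0,\qquad |H-P^*|<\eta/2,\qquad 0<\mu(H)<r_2/8,\qquad |\ell(H)|<\rho\mu(H).
\]
These inequalities persist for nearby data and nearby $H$.

Solve \eqref{blow} from $P(0)=H$ and $\kappa(0)=-\ell(H)/\mu(H)$. Here and in Step 3, the bound on $f$ keeps $|P-P^*|<\eta$ up to time $r_2$. By \eqref{trap}, $|\kappa|<\rho$ as long as $\mu>0$, and $\mu$ reaches zero at a time $r_0<r_2/4$. The limit $P_0=P(r_0)$ exists. Since $\kappa$ is bounded and $\mu\kappa+\ell=0$,
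\begin{equation}\label{P0}
\mu(P_0)=0,\qquad \ell(P_0)=0.
\end{equation}

{\bf Step 3. Leaving the singularity.} Fix any $\kappa^\circ$ with $|\kappa^\circ|<\rho$. Let $\mathscr C$ be the closed convex set of continuous functions $\kappa:(r_0,r_2]\to\{|\kappa|\le\rho\}$, with the topology of locally uniform convergence. For $\kappa\in\mathscr C$, solve $P'=f(P,\kappa)$ forward from $P(r_0)=P_0$. Then $\mu(P(r))\le-(r-r_0)/2$. Next solve
\[
\mu(P)\check\kappa'=g(P,\check\kappa),\qquad \check\kappa(r_2)=\kappa^\circ,
\]
backward in $r$. Both the sign of $\mu$ and the direction of time are opposite to those in Step 2, so \eqref{trap} again gives $|\check\kappa|<\rho$. Moreover $|\check\kappa'(r)|\le c/(r-r_0)$.

The map $\kappa\mapsto\check\kappa$ thus sends $\mathscr C$ into a compact subset of $\mathscr C$. It is continuous: convergence in $\mathscr C$ implies uniform convergence of $P$, by dominated convergence and Gronwall's inequality, and hence locally uniform convergence of $\check\kappa$. The Schauder--Tychonoff theorem gives a fixed point, that is, a solution of \eqref{blow} on $(r_0,r_2]$. By \eqref{P0}, its constant $\mu\kappa+\ell$ is zero.

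Joining this solution to that of Step 2, we obtain a solution of \eqref{ric} on $[0,r_2]$ with $P(0)=H$ and with the prescribed value $\kappa(r_2)=\kappa^\circ$.

{\bf Step 4. Conclusion.} Suppose that a sequence of data converges to the reference data with $H=H^\circ$, and that the corresponding spaces satisfy $\mathscr S_j(r_2)\ne\R^6$. Let $P^j$ and $\check P^j$ be solutions from Step 3 for $\kappa^\circ=0$ and $\kappa^\circ=(\rho/2,0)$.

On $[r_1,r_2]$ we have $\mu\le-r_2/8$, so \eqref{blow} is uniformly regular there. Along a subsequence, both solutions and their gains converge uniformly on $[r_1,r_2]$. The limits $P,\check P$ solve the reference equation $P'=f(P,-\ell(P)/\mu(P))$. They differ at $r_2$, because the values of $-\ell/\mu$ differ. Hence they differ at $r_1$.

Choose $\xi$ with $\varphi(r_1):=(\check P-P)(r_1)\xi\ne0$. Lemma \ref{L:rank} gives four functions $\lambda$ for which the values $\varphi(r_2)$ are independent. For large $j$, the same functions give independent values for the $j$-th data, with $P^j$ and the initial value $\varphi^j(r_1)=(\check P^j-P^j)(r_1)\xi$. By \eqref{graph}, applied to both branches, $(0,\varphi^j(r_1))\in\mathscr S_j(r_1)$. Lemma \ref{L:prop} now yields $\{0\}\times\R^4\subset\mathscr S_j(r_2)$. Together with \eqref{graph}, this gives $\mathscr S_j(r_2)=\R^6$, a contradiction.
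\end{proof}

\begin{proof}[Proof of Theorem \ref{T:folk}]
Let $\mathscr O$ be a small open neighborhood of the reference data with $H=H^\circ$ and with all barred coefficients zero. We may assume that on $\mathscr O$ Proposition \ref{P:full} applies, (A) holds, $\wh B$ is invertible, and $D_i,\wh D_i\ne0$. Put $s_0=T-T_0$ and $s_1=T-r_2>s_0$.

Firstly, let $u_0=0$ on $[s_0,T]$. Set $u=w$ on $[0,s_0]$. On $(s_0,s_1]$ choose a deterministic $u$ such that $\E[x(s_1)]=0$. This is possible because $\wh B$ is invertible. On $[0,s_1]$, satisfy the algebraic equation in \eqref{ham} by setting
\[
z_i=-\mathbf D_i(\mathbf D_i^*\mathbf D_i)^{-1}(\mathbf R_iu_i+\mathbf B_i^*y_i),
\]
and solve the equation for $y_i$ \emph{forward} in time. Its mean obeys a linear ODE, so we can choose $y_i(0)$ such that $\E[y_i(s_1)]=0$.

Now $(x,y)(s_1)$ is a centered random vector in $\R^6=\mathscr S(r_2)$. Superposition continues it to a solution of \eqref{ham0} on $[s_1,T]$ in which all means vanish. This continuation also solves \eqref{state} and \eqref{ham}. Hence $u$ is an equilibrium.

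Secondly, let $u^*$ be an equilibrium at a general $(x_0,u_0)$. Add to it an equilibrium at $(0,0)$ that equals $w-u^*$ on $[0,s_0]$.

Finally, the equilibria form an affine space, which we have just shown to be infinite-dimensional. Lemma \ref{L:back}, applied to the difference of two equilibria, shows that $u\mapsto x(T)$ is injective on this space.
\end{proof}

\section{Robust exact controllability of MF-GBCS}\label{S:crit}

From now on $n$, $N$ and $m_i$ are arbitrary. Define
\[
\Gamma=I_n+\sum_{i=1}^ND_iR_i^{-1}D_i^\top H_i,\qquad \wh\Gamma=I_n+\sum_{i=1}^N\wh D_i\wh R_i^{-1}\wh D_i^\top H_i.
\]
Note that $H_i$ carries no hat in $\wh\Gamma$. Let $\mathbf M$ be the operator given by the block matrices
\[
M=R+(D_i^\top H_iD_j)_{i,j=1}^N,\qquad \wh M=\wh R+(\wh D_i^\top H_i\wh D_j)_{i,j=1}^N.
\]
By Sylvester's identity, $\det M=\det R\det\Gamma$ and $\det\wh M=\det\wh R\det\wh\Gamma$.

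\begin{theorem}\label{T:main}
Under Assumption (A), the MF-GBCS is robustly exactly controllable on $[0,T]$ if and only if the following four conditions hold.
\begin{enumerate}
\item[\rm(C1)] $\Rank D_0=\Rank\wh D_0=n$.
\item[\rm(C2)] $B_0\ker D_0\ne\{0\}$ or $\wh B_0\ker\wh D_0\ne\{0\}$.
\item[\rm(C3)] $\Gamma$ and $\wh\Gamma$ are invertible.
\item[\rm(C4)] The cooperative system is exactly controllable: for each $(x_0,x_T)$, some $(u_0,u)\in\cU_0\times\cU$ steers \eqref{state} from $x_0$ to $x_T$.
\end{enumerate}
In this case the rule can be chosen to be sampled and such that the equilibrium exists and is unique at every $(x_0,v)$.
\end{theorem}

Under (C1), Condition (C4) is a known Kalman-type condition. Put
\[
G=B_0D_0^\top(D_0D_0^\top)^{-1},\qquad A_\flat=A-GC,\qquad B_\flat=(B_0-GD_0,\ B-GD),
\]
and define the hatted versions in the same way. Let $\mathscr V$ be the smallest subspace that contains $\Span B_\flat$ and is invariant under $A_\flat$ and $G$. Then (C4) holds if and only if $\R^n$ is the smallest $\wh A_\flat$-invariant subspace containing $\Span\wh B_\flat+\wh G\mathscr V$. This is \cite[Theorem 2.11]{SYZ} (see also \cite{Yu}) applied to \eqref{backsys} below. Thus (C1)--(C4) do not involve $T$, $Q_i$, $\bar Q_i$ or $\bar H_i$.

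\begin{proof}[Proof of necessity in Theorem \ref{T:main}]
Let $\cK$ be as in Definition \ref{D:rob}. Condition (C4) is immediate. For $\delta<T/2$, put
\[
\sigma=\sign W(T/2),\qquad \phi=\sigma\delta^{-1/2}1_{[T-\delta,T]},\qquad \zeta=\int_0^T\phi\,\dd W.
\]
By \eqref{rule} and \eqref{end}, for every $w\in\cU$,
\begin{equation}\label{end2}
X^\cK w(T)=X^\cK w(T-\delta)+\int_{T-\delta}^T\mathbf Dw\,\dd W+O(\sqrt\delta)\|w\|\quad\text{in }L^2.
\end{equation}

{\bf Step 1. Condition (C3).} Definition \ref{D:rob} and Lemma \ref{L:eq} imply
\begin{equation}\label{stab}
\|X^\cK u(T)\|\le c\|\cN^\cK u\|\quad\text{for all }u\in\cU.
\end{equation}
Suppose that $Mh=0$ with $h\ne0$. Then $Dh\ne0$, since otherwise $Rh=0$. For $u=\phi h$, we have $X^\cK u(T)=\zeta Dh+O(\sqrt\delta)$. The variable $\zeta$ has zero conditional mean given $\mathcal F_{T-\delta}$. So \eqref{end} and \eqref{end2} give
\[
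\langle\cN^\cK u,w\rangle=\langle\phi Mh,w\rangle+O(\sqrt\delta)\|w\|=O(\sqrt\delta)\|w\|.
\]
This contradicts \eqref{stab} as $\delta\to0$. The same argument with $\sigma=1$ shows that $\wh M$ is invertible.

{\bf Step 2. Condition (C1).} The pairs $(v,u)$ such that $u$ is an equilibrium at $(0,v)$ form a closed subspace of $\cU_0\times\cU$. The map $(v,u)\mapsto x(T)$ sends it onto $L^2_{\mathcal F_T}(\Omega;\R^n)$. By the open mapping theorem, each $x_T$ is reached by an equilibrium with $\|u\|+\|u_0\|\le c\|x_T\|$.

Let $h^\top D_0=0$ and take $x_T=\zeta\Gamma^\top h$. Put $w_i=\phi R_i^{-1}D_i^\top h$. By \eqref{coin} and \eqref{end},
\[
\langle\Gamma^\top h,h\rangle=\E\langle x(T),\zeta h\rangle=\langle\mathbf Du,\phi h\rangle+O(\sqrt\delta)=\langle\mathbf Ru,w\rangle+O(\sqrt\delta).
\]
By \eqref{end2},
\[
\langle\cA^\cK x,w\rangle=\sum_{i=1}^N\langle\Gamma^\top h,H_iD_iR_i^{-1}D_i^\top h\rangle+O(\sqrt\delta).
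\]
Hence \eqref{foc} gives $|\Gamma^\top h|^2=O(\sqrt\delta)$, and $h=0$ by Step 1. Taking $\sigma=1$ gives $\Rank\wh D_0=n$ in the same way.

{\bf Step 3. Condition (C2).} If (C2) fails, then $\mathbf B_0=\mathbf G\mathbf D_0$. Let $q$ be the diffusion coefficient of $x$. The drift of $x$ equals $(\mathbf A-\mathbf{GC})x+\mathbf Gq+(\mathbf B-\mathbf{GD})u$. By Lemma \ref{L:back}, an equilibrium with $x(T)=0$ must have $x_0=0$. This contradicts Definition \ref{D:rob}.
\end{proof}

\section{Regulator's rule steering the state from $x_0$ to $x_T$}\label{S:rule}

We construct one rule that makes the equilibrium unique and another that makes all targets reachable. We then combine them.

\subsection{A rule that makes the equilibrium unique}

The regulator records the state at finitely many dates. Shortly before $T$, the regulator injects noise proportional to the record. The agents react to this noise, but its directions can be chosen so that the net effect on each agent is a positive multiple of one common penalty.

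\begin{proposition}\label{P:det}
If $\Rank D_0=n$ and (C3) holds, then there is a sampled rule $\cK$ for which $\cN^\cK$ has a bounded inverse.
\end{proposition}

\begin{proof}
{\bf Step 1. Directions of the noise.} A product of two positive semi-definite matrices has non-negative trace, so $\operatorname{tr}\Gamma\ge n$. Thus $\Gamma$ has an eigenvalue $\nu$ with $\operatorname{Re}\nu\ge1$. Let $h_1+\sqrt{-1}\,h_2$ be a corresponding eigenvector, with $h_1,h_2\in\R^n$. Then
\[
\gamma_i:=\sum_{l=1}^2\langle H_i\Gamma^{-1}h_l,h_l\rangle=\operatorname{Re}(\nu^{-1})\sum_{l=1}^2\langle H_ih_l,h_l\rangle>0,\qquad i=1,\dots,N.
\]

{\bf Step 2. The rule.} Let $k\in\mathbb N$, $\theta>0$ and $0<\delta<T/4$. Put $\tau=T-2\delta$, $t_j=j\tau/k$ and
\[
Sx=(x(t_1),\dots,x(t_k))\in\R^{nk},\qquad \sigma=\sign\big(W(T-\delta)-W(\tau)\big).
\]
Split $[T-\delta,T]$ into $2nk$ intervals $I_{l,j}$ of equal length, with $l=1,2$ and $1\le j\le nk$. Let $\Psi(s)$ be the $(n\times nk)$ matrix whose $j$-th column is $\sum_l|I_{l,j}|^{-1/2}1_{I_{l,j}}(s)h_l$. Then
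\begin{equation}\label{Psi}
\int_0^T\Psi^\top H_i\Gamma^{-1}\Psi\,\dd s=\gamma_iI_{nk}.
\end{equation}
Define the sampled rule
\[
\cK x=\theta\sigma D_0^\top(D_0D_0^\top)^{-1}\Psi\,Sx.
\]
It is inactive on $[0,\tau]$, and $\cK x$ has mean zero. Hence $X^\cK w=Xw$ on $[0,\tau]$, and
\[
\mathbf D_0\cK X^\cK w=\Xi w:=\theta\sigma\Psi\,SXw.
\]
Also $\|\cK X^\cK w\|\le c_{k,\theta}\|w\|$, where $c_{k,\theta}$ denotes constants independent of $\delta$.

Let $a_i^\tau$ be the form $a_i$ with $T$ replaced by $\tau$, and define $\cN_0$ by
\[
\langle\cN_0u,w\rangle=\langle\mathbf Ru,w\rangle+\sum_{i=1}^Na_i^\tau(Xu,Xw^i)+\sum_{i=1}^N\E\int_\tau^T\big\langle H_i(\mathbf Du+\Xi u),\ \mathbf Dw^i+\Xi w^i\big\rangle\,\dd s.
\]
Estimate \eqref{end} on $[\tau,T]$ and It\^o's isometry give $\|\cN^\cK-\cN_0\|\le c_{k,\theta}\sqrt\delta$. It therefore suffices to find $k$ and $\theta$ for which $\cN_0$ has an inverse bounded uniformly in $\delta$.

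{\bf Step 3. Eliminating the final period.} Write $u=u_-+u_+$ according to the intervals $[0,\tau]$ and $(\tau,T]$. All four blocks of $\cN_0$ are bounded by $c_{k,\theta}$. The $(+,+)$ block is $\mathbf M$, which is invertible by (C3). To compute its Schur complement $\cN_-$, fix $u_-$ and solve
\[
\mathbf R_iu_{+,i}+\mathbf D_i^*H_iq=0\quad(i=1,\dots,N),\qquad q:=\mathbf Du_++\Xi u_-.
\]
Since $\Xi u_-$ has mean zero and $\wh M$ is invertible, $u_+$ has mean zero. Thus $u_{+,i}=-R_i^{-1}D_i^\top H_iq$ and $q=\Gamma^{-1}\Xi u_-$. By \eqref{Psi}, for $u,w$ supported in $[0,\tau]$,
\[
\langle\cN_-u,w\rangle=\langle\mathbf Ru,w\rangle+\sum_{i=1}^Na_i^\tau(Xu,Xw^i)+\theta^2\sum_{i=1}^N\gamma_i\,\E\langle SXu,SXw^i\rangle.
\]

{\bf Step 4. Weighted monotonicity.} Let $x=Xu$. For $s\in[t_{j-1},t_j]$,
\[
\E|x(s)-x(t_j)|^2\le c\big(\|x\|^2_{(t_{j-1},t_j)}+\|u\|^2_{(t_{j-1},t_j)}\big).
\]
Integrating and summing over $j$ yields $\|x\|_{(0,\tau)}+\|x(\tau)\|\le c(\|Sx\|+k^{-1/2}\|u\|)$. Now take $w_i=u_i/\gamma_i$, so that $\sum_i\gamma_iw^i=u$. Then
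\[
\langle\cN_-u,w\rangle\ge c_1\|u\|^2-c_2\big(\|Sx\|+k^{-1/2}\|u\|\big)\|u\|+\theta^2\|Sx\|^2,
\]
where $c_1,c_2>0$ do not depend on $k,\theta,\delta$. For large $k$ and $\theta$, the right side is at least $c_1\|u\|^2/2$. By the Lax--Milgram theorem, $\cN_-$ has an inverse bounded uniformly in $\delta$, and hence so does $\cN_0$. Fixing a small $\delta$ completes the proof.
\end{proof}

\subsection{A rule that makes all targets reachable}

Assume (C1), and put $\mathbf D_0^+=\mathbf D_0^*(\mathbf D_0\mathbf D_0^*)^{-1}$, so that $\mathbf G=\mathbf B_0\mathbf D_0^+$. For $u\in\cU$, $p\in\cU_0$ and a target $x_T$, let $(x,q)$ solve the backward system
\begin{equation}\label{backsys}
\left\{\begin{aligned}
&\dd x=\big\{(\mathbf A-\mathbf{GC})x+\mathbf Gq+(\mathbf B-\mathbf{GD})u+(\mathbf B_0-\mathbf G\mathbf D_0)p\big\}\,\dd s+q\,\dd W,\\
&x(T)=x_T.
\end{aligned}\right.
\end{equation}
Write $x=Yu+Y_0p+Y_Tx_T$, with linear operators $Y,Y_0,Y_T$. This process solves \eqref{state} under the announcement
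\begin{equation}\label{v}
v=p+\mathbf D_0^+(q-\mathbf Cx-\mathbf Du-\mathbf D_0p)-\cK x.
\end{equation}
Conversely, each solution of \eqref{state} solves \eqref{backsys} with $p=u_0$. The equilibrium condition \eqref{foc} becomes
\begin{equation}\label{volt}
(I+V^\cK)u=-\mathbf R^{-1}\cA^\cK(Y_0p+Y_Tx_T),\qquad V^\cK:=\mathbf R^{-1}\cA^\cK Y.
\end{equation}
By \eqref{bsde} and \eqref{anti},
\[
\|V^\cK u\|^2_{(t,T)}\le c\int_t^T\|u\|^2_{(s,T)}\,\dd s.
\]
Hence $\|(V^\cK)^j\|^2\le(cT)^j/j!$, and $I+V^\cK$ is invertible. Both it and its inverse preserve the subspace $\cU^t$ of controls vanishing on $(t,T]$.

Let $x^\cK[p,x_T]$ be the state given by the unique solution of \eqref{volt}. It is an equilibrium state for the announcement \eqref{v}. If $p$ vanishes after $t$, so does $x^\cK[p,0]$.

\begin{proposition}\label{P:reach}
Under (C1), (C2) and (C4), there are a sampled rule $\cK$ and $p^1,\dots,p^n\in\cU_0$ such that the vectors $x^\cK[p^l,0](0)$, $1\le l\le n$, are linearly independent.
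\end{proposition}

\begin{proof}
We add one vector at a time. Suppose that a sampled rule $\cK$ and $p^1,\dots,p^j$ give $j<n$ independent vectors. Suppose also that all gains and all $p^l$ vanish after some $\tau\in(0,T)$. For $j=0$ we take $\cK=0$. Let $h\ne0$ be orthogonal to the $j$ vectors. By (C4), there are $u^\circ,p^\circ$ with
\begin{equation}\label{coop}
\langle h,(Yu^\circ+Y_0p^\circ)(0)\rangle\ne0.
\end{equation}
After truncating them and increasing $\tau$, we may assume that they also vanish after $\tau$. Write $V=V^\cK$, and let $Zu_0$ be the solution of \eqref{state} with $x_0=0$ and $u=0$.

{\bf Step 1. A pulse that matters to every agent.} Suppose first that $D_0p_0=0$ and $b:=B_0p_0\ne0$ for some $p_0$. Put $\sigma=\sign W(\tau)$ and
\[
p^\flat=\sigma p_01_{[\tau,\tau+\delta]},\qquad x^\flat=x^\cK[p^\flat,0],\qquad 0<\delta<T-\tau.
\]
We claim that, for small $\delta$, there are $\beta_1,\dots,\beta_N>0$ with
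\begin{equation}\label{pulse}
a_i\big(x^\flat,Z(\Lambda p^\flat)\big)=-\beta_i\E[\Lambda]\quad\text{for all }\Lambda\in L^2_{\mathcal F_\tau}(\Omega;\R).
\end{equation}

On $[\tau,T]$, solve the following ODEs backward from zero terminal values:
\[
\xi'=A_\flat\xi+(B-GD)\omega+b1_{[\tau,\tau+\delta]},\qquad \pi_i'=-A^\top\pi_i-Q_i\xi,\qquad \omega_i=-R_i^{-1}B_i^\top\pi_i.
\]
By \eqref{coin}, the control $u=\sigma\omega1_{[\tau,T]}$ gives $x=\sigma\xi$ and $q=0$ on $[\tau,T]$ in \eqref{backsys}, with $p=p^\flat$ and $x_T=0$. The rule is inactive after $\tau$, so integration by parts gives $(\cA^\cK x)_i=\sigma B_i^\top\pi_i$ there. Thus $u$ satisfies \eqref{volt} on $(\tau,T]$. Since $(I+V)^{-1}$ preserves $\cU^\tau$, it follows that $x^\flat=\sigma\xi$ on $[\tau,T]$.

Now $\xi=0$ after $\tau+\delta$. On $[\tau,\tau+\delta]$, the function $m=\E[\sigma Z(\Lambda p^\flat)]$ solves $m'=Am+b\E[\Lambda]$ with $m(\tau)=0$. Hence, on this interval,
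\[
\xi(s)=-(\tau+\delta-s)b+O(\delta^2),\qquad m(s)=\big((s-\tau)b+O(\delta^2)\big)\E[\Lambda].
\]
The left side of \eqref{pulse} equals $\int_\tau^{\tau+\delta}\langle Q_i\xi,m\rangle\,\dd s$. So \eqref{pulse} holds with
\[
\beta_i=\tfrac16\langle Q_ib,b\rangle\delta^3+O(\delta^4)>0.
\]
If only the second alternative of (C2) holds, the same argument applies with $\sigma=1$ and hats on all matrices. Fix such a $\delta$.

{\bf Step 2. Turning the pulse into an incentive.} Let $t\le\tau$, and let $\eta$ be a bounded $\mathcal F_t$-measurable random vector in $\R^n$. Consider the sampled rule
\[
\cK'x=\cK x-\langle\eta,x(t)\rangle p^\flat.
\]
Since $\cK$ annihilates processes that vanish on $[0,\tau]$,
\[
X^{\cK'}w=X^\cK w-Z\big(\langle\eta,X^\cK w(t)\rangle p^\flat\big).
\]
The last term vanishes on $[0,\tau]$. Thus $\cA^{\cK'}x=\cA^\cK x$ whenever $x=0$ on $[\tau,T]$. In particular,
\begin{equation}\label{old}
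x^{\cK'}[p^l,0]=x^\cK[p^l,0],\qquad l\le j.
\end{equation}
Define $g_{t,\eta}\in\cU^\tau$ by
\[
\langle\mathbf Rg_{t,\eta},w\rangle=\sum_{i=1}^N\beta_i\E\langle\eta,X^\cK w^i(t)\rangle,\qquad w\in\cU.
\]
If $x=x^\flat$ on $[\tau,T]$, then \eqref{pulse} gives $\cA^{\cK'}x=\cA^\cK x+\mathbf Rg_{t,\eta}$. The process $Y(I+V)^{-1}g_{t,\eta}$ vanishes on $[\tau,T]$. So subtracting $(I+V)^{-1}g_{t,\eta}$ from the agents' control belonging to $x^\flat$ solves \eqref{volt} for $\cK'$. Therefore
\begin{equation}\label{new}
x^{\cK'}[p^\flat,0]=x^\flat-Y(I+V)^{-1}g_{t,\eta}.
\end{equation}

{\bf Step 3. Gaining a dimension.} Define the bounded linear functional
\[
\mathcal L(g)=\big\langle h,\ (Y(I+V)^{-1}g)(0)\big\rangle,\qquad g\in\cU^\tau.
\]
Suppose that $\mathcal L(g_{t,\eta})\ne0$ for some $(t,\eta)$. After scaling $\eta$, the initial value of \eqref{new} is not orthogonal to $h$. By \eqref{old}, the rule $\cK'$ and $p^{j+1}=p^\flat$ complete the induction step, with $\tau+\delta$ in place of $\tau$.

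Otherwise $\mathcal L$ vanishes on all $g_{t,\eta}$. Equip $\cU^\tau$ with the equivalent inner product $(g,w)_\beta=\sum_i\beta_i^{-1}\langle\mathbf R_ig_i,w_i\rangle$. Then
\[
(g_{t,\eta},w)_\beta=\E\langle\eta,X^\cK w(t)\rangle.
\]
If $w\in\cU^\tau$ is orthogonal to all $g_{t,\eta}$, then $X^\cK w=0$ on $[0,\tau]$. Its drift and diffusion vanish there, so $\mathbf Bw=\mathbf Dw=0$. Hence $Yw=0$, $Vw=0$ and $\mathcal L(w)=0$. We conclude that $\mathcal L=0$ on $\cU^\tau$.

Since $I+V$ maps $\cU^\tau$ onto itself, $\langle h,(Yu)(0)\rangle=0$ for every $u\in\cU^\tau$. Then \eqref{coop} gives
\[
\langle h,x^\cK[p^\circ,0](0)\rangle=\langle h,(Y_0p^\circ)(0)\rangle\ne0.
\]
In this case we keep $\cK$ and take $p^{j+1}=p^\circ$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{T:main}]
Take $\cK_0$ from Proposition \ref{P:det}, and take $\cK_1,p^1,\dots,p^n$ from Proposition \ref{P:reach}. For $\lambda\in\R$, the rule $\cK_\lambda=(1-\lambda)\cK_0+\lambda\cK_1$ is sampled.

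By Picard iteration, $I-Z\cK_\lambda$ is invertible on $\mathcal X$ for every $\lambda$. Hence $X^{\cK_\lambda}=(I-Z\cK_\lambda)^{-1}X$ is real analytic in $\lambda$ in the operator norm. The same then holds for $\cA^{\cK_\lambda}$, $\cN^{\cK_\lambda}$ and $(I+V^{\cK_\lambda})^{-1}$. The matrix
\[
\mathbb G(\lambda)=\big(x^{\cK_\lambda}[p^1,0](0),\ \dots,\ x^{\cK_\lambda}[p^n,0](0)\big)
\]
is therefore analytic on $\R$, and $\det\mathbb G(1)\ne0$. So the zeros of $\det\mathbb G$ are isolated. On the other hand, $\cN^{\cK_\lambda}$ is invertible for all small $\lambda$. Fix $\lambda$ such that both $\mathbb G(\lambda)$ and $\cN^{\cK_\lambda}$ are invertible, and put $\cK=\cK_\lambda$.

At every $(x_0,v)$, equation \eqref{foc} is affine in $u$ with linear part $\cN^\cK$. So the equilibrium exists and is unique. Given $(x_0,x_T)$, set
\begin{equation}\label{pstar}
p=(p^1,\dots,p^n)\,\mathbb G(\lambda)^{-1}\big(x_0-x^\cK[0,x_T](0)\big).
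\end{equation}
Then $x^\cK[p,x_T]$ runs from $x_0$ to $x_T$, and it is the equilibrium state for the announcement \eqref{v}. By Lemma \ref{L:eq}, every $\varepsilon$-equilibrium is within $c\sqrt\varepsilon$ of the equilibrium in $\cU$. Hence it satisfies $\E|x(T)-x_T|^2\le c\varepsilon$, with $c$ independent of $(x_0,x_T)$.
\end{proof}

\section{Solution of the two-layer problem}\label{S:sol}

Under Assumption (A), a regulator who can commit to a rule proceeds as follows.
\begin{enumerate}[Step 1.]
\item Check (C1)--(C4). If one of them fails, no rule gives robust exact controllability.
\item Otherwise, form the sampled rule $\cK_\lambda$ of Section \ref{S:rule}. It does not depend on $(x_0,x_T)$.
\item Given $(x_0,x_T)$, compute $p$ from \eqref{pstar}, solve \eqref{volt} and \eqref{backsys}, and announce the rule together with $v$ from \eqref{v}.
\item The agents then have exactly one equilibrium, and it reaches $x_T$.
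\end{enumerate}

Two examples show what the rule adds to an announced control.

\begin{example}
Take game data in the set $\mathscr O$ constructed for Theorem \ref{T:folk}. Let $B_0=(I_2,0)$, $D_0=(0,I_2)$ and $\bar B_0=\bar D_0=0$. The regulator can prescribe both the drift and the diffusion, so the MF-GBCS is exactly controllable in the sense of \cite{CY}. Yet each steering control admits an infinite-dimensional family of equilibria, and only one of them hits the target. On the other hand, (C1), (C2) and (C4) are clear. Since $\det M(H^\circ)>0$, (C3) holds if $\mathscr O$ is small enough. So a sampled rule makes the equilibrium unique and steers it to any target.
\end{example}

\begin{example}\label{Ex:2}
Let $n=2$, $N=1$, $m_1=1$ and $m_0=3$, with identity weights and no mean-field terms. Writing superscripts for coordinates, let
\[
\dd x^1=u_0^1\,\dd s+u_0^2\,\dd W,\qquad \dd x^2=u_1\,\dd s+u_0^3\,\dd W.
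\]
For $\cK=0$ and $x(T)=0$, the pair $(x^2,y^2)$ solves a homogeneous linear backward SDE with zero terminal value. Hence $x^2(0)=0$, and the system is not exactly controllable in the sense of \cite{CY}. However, (C1)--(C4) hold, so it is robustly exactly controllable. The rule induces the agent to supply the drift of $x^2$, which the regulator cannot actuate.
\end{example}

\end{document}
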